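# A Jump from $\epsilon^{-2}$ to $\epsilon^{-4}$ in the Evaluation Complexity of a Modified Spectral Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case cost of the spectral PRP method of Jiang, Deng, Zheng, and Wan is studied for functions on $\mathbb R^n$, $n\ge2$, with an $L$-Lipschitz gradient, a bounded level set, and a given bound on the initial optimality gap. The line search of this method backtracks from the unit step by a factor $\rho$ and contains a quadratic term with weight $\delta_2$. Reaching $\|g_k\|\le\epsilon$ takes $\Theta(\epsilon^{-2})$ iterations in the worst case. The number of function evaluations is proved to be $\Theta(\epsilon^{-2})$ if $L/\delta_2<16/(7-\sqrt5)$. It is $\Theta(\epsilon^{-4})$ if $L\ge3$ and $L/\delta_2$ exceeds an explicit constant, which is at most $4$ and tends to $16/(7-\sqrt5)$ as $\rho\to1$. For the three-term PRP direction with the same line search, the same statements hold with $8/3$ in place of $16/(7-\sqrt5)$. Hence there are function classes on which the spectral direction needs $\Theta(\epsilon^{-2})$ evaluations and the three-term direction needs $\Theta(\epsilon^{-4})$.

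## 1. Introduction

Conjugate gradient methods are valued for their cheap iterations. They are usually compared by two counts, the number of iterations and the number of function evaluations. In this paper it is shown that, for two descent variants of the Polak-Ribière-Polyak (PRP) method, these counts can have different worst-case orders, and the point at which this begins is located.

Consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

and the iteration $x_{k+1}=x_k+\alpha_kd_k$ with $d_0=-g_0$. Here $g_k=\nabla f(x_k)$, and we write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$, and $\beta_{k+1}=g_{k+1}^Ty_k/\|g_k\|^2$. Jiang, Deng, Zheng, and Wan [7] use the spectral direction

$$d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_{k+1}d_k,\qquad \theta_{k+1}=\frac{d_k^Ty_k}{\|g_k\|^2}-\frac{d_k^Tg_{k+1}\,g_{k+1}^Tg_k}{\|g_{k+1}\|^2\|g_k\|^2}. \tag{S}$$

In exact arithmetic it coincides with the two-term direction of Cheng [3]. It is compared numerically in [7] with the three-term direction of Zhang, Zhou, and Li [15],

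$$d_{k+1}=-g_{k+1}+\beta_{k+1}d_k-\frac{g_{k+1}^Td_k}{\|g_k\|^2}\,y_k. \tag{T}$$

For nonconvex $f$, the conclusion in [7, 15] is $\liminf\|g_k\|=0$. Further convergence properties of (T) are given in [9].

Complexity bounds are known for conjugate gradient methods with restarts or safeguards [2, 10, 11]. In particular, a restarted spectral family is shown in [10] to need $O(\epsilon^{-2})$ evaluations under Armijo backtracking. There the restart keeps $\|d_k\|/\|g_k\|$ bounded, so each line search has bounded cost. Worst-case rates for the PRP and Fletcher-Reeves methods with exact line search on strongly convex functions are obtained in [4]. These results do not determine the cost of backtracking along the unrestarted directions (S) and (T).

For $0<\rho\le1$, put $\hat\rho=\max\{\rho,1/2\}$ and

$$\Lambda(\rho)=\frac{16}{7-\sqrt{1+4/\hat\rho}}\ \text{ for (S)},\qquad \Lambda(\rho)=\frac{8}{4-1/\hat\rho}\ \text{ for (T)}. \tag{1.2}$$

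Then $8/3\le\Lambda(1)\le\Lambda(\rho)\le4$. We use the line search of [7], with contraction factor $\rho$ and quadratic weight $\delta_2$. Let $n\ge2$, and consider functions with a globally $L$-Lipschitz gradient, a bounded level set, and $f(x_0)-\inf f\le\Delta$. We prove that the worst-case number of function evaluations is

- $\Theta(\epsilon^{-2})$ if $L<\Lambda(1)\delta_2$;
- $\Theta(\epsilon^{-4})$ if $L>\Lambda(\rho)\delta_2$ and $L\ge3$.

Since $\Lambda$ is continuous, $\Lambda(1)$ is the best constant that is valid for all $\rho$. It equals $3.3585\ldots$ for (S) and $8/3$ for (T), which gives a provable advantage of the spectral direction.

Several ideas are borrowed. That short steps damp the PRP direction is the observation behind Property $(*)$ of Gilbert and Nocedal [5], and it also drives the proofs in [7, 15]. Examples built by prescribing the iterates and then interpolating appear in Powell [12] and in Cartis, Gould, and Toint [1]. The use of exact interpolation inequalities to obtain sharp constants follows [4, 13].

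Section 2 states the algorithms and their basic properties. Upper bounds are proved in Section 3, and the example is constructed in Section 4. The two directions are compared in Section 5, and Section 6 concludes.

## 2. Spectral and Three-Term PRP Algorithms

Unless one direction is named, each statement applies to both (S) and (T). Arithmetic is exact. The central quantity is $t_k=\|d_k\|/\|g_k\|$.

**Lemma 2.1.** *As long as the gradients are nonzero, $g_k^Td_k=-\|g_k\|^2$ and*

$$d_{k+1}=-g_{k+1}+\frac{W_kd_k}{\|g_k\|^2},\qquad W_kd=\begin{cases}(g_{k+1}^Ty_k)P_{k+1}d&\text{for (S)},\\ (g_{k+1}^Ty_k)d-(g_{k+1}^Td)y_k&\text{for (T)},\end{cases} \tag{2.1}$$

*where $P_{k+1}$ is the orthogonal projector onto $g_{k+1}^\perp$. Moreover, $t_0=1$ and*

$$t_{k+1}^2=1+K_k^2t_k^2,\qquad K_k:=\frac{\|W_kd_k\|}{\|d_k\|\|g_k\|\|g_{k+1}\|}\le\frac{\|y_k\|}{\|g_k\|}. \tag{2.2}$$

*Proof.* If $g_k^Td_k=-\|g_k\|^2$, then $\theta_{k+1}=1+\beta_{k+1}g_{k+1}^Td_k/\|g_{k+1}\|^2$, which gives (2.1). Since $W_kd_k\perp g_{k+1}$, the descent identity follows by induction, and so does the equality in (2.2).

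The bound on $K_k$ is clear for (S). For (T), let $u=d_k/\|d_k\|$. The vector $W_ku=(uy_k^T-y_ku^T)g_{k+1}$ is unchanged if $y_k$ is replaced by its component orthogonal to $u$. Thus

$$K_k^2\le\frac{\|y_k\|^2-(y_k^Tu)^2}{\|g_k\|^2}\quad\text{for (T)}. \tag{2.3}$$

This completes the proof. □

**Algorithm 2.2** (for (S), this is Algorithm 2.2 of [7]).

*Step 1.* Fix $\delta_1,\rho\in(0,1)$, $\delta_2,\epsilon>0$, and $x_0$. Put $k=0$.

*Step 2.* Stop if $\|g_k\|\le\epsilon$. Otherwise form $d_k$.

*Step 3.* Test $\alpha=1,\rho,\rho^2,\ldots$ in turn. Let $\alpha_k=\rho^{j_k}$ be the first value with

$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2. \tag{2.4}$$

*Step 4.* Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and go to Step 2.

Let NI be the index at which the algorithm stops, and let $\mathrm{NF}=\sum_{k<\mathrm{NI}}(j_k+1)$ be the number of function evaluations in Step 3.

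A function is called *$L$-smooth* if its gradient is $L$-Lipschitz on $\mathbb R^n$. A *jet* is a triple $(x,g,\varphi)\in\mathbb R^n\times\mathbb R^n\times\mathbb R$. Two jets are *$L$-compatible* if

$$4L\left|\varphi'-\varphi-\tfrac12(g+g')^T(x'-x)\right|\le L^2\|x'-x\|^2-\|g'-g\|^2. \tag{2.5}$$

We use the following known theorem.

**Proposition 2.3** (Wells [14], Le Gruyer [8]). *For any family of jets, an $L$-smooth function with $f(x)=\varphi$ and $\nabla f(x)=g$ for all members $(x,g,\varphi)$ exists if and only if the jets are pairwise $L$-compatible.*

Finally, for $c\in[0,1]$ we write

$$\kappa=\sqrt{\frac{1-c}2},\qquad\gamma=\sqrt{\frac{1+c}2},\qquad R=\begin{cases}c(1+c)&\text{for (S)},\\1+c&\text{for (T)}.\end{cases} \tag{2.6}$$

If $c$ is chosen so that $R=1/\hat\rho$, then $\Lambda(\rho)=8/(3-c)=4/(1+\kappa^2)$.

## 3. Upper Bounds

**Assumption 3.1.** The function $f$ is $L$-smooth, the set $\{x: f(x)\le f(x_0)\}$ is bounded, and $f(x_0)-\inf f\le\Delta$.

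This implies Assumptions 3.1 and 3.2 of [7]. Order symbols in $\epsilon$ refer to $\epsilon\to0$. Their constants may depend on $L,\Delta,\rho,\delta_1,\delta_2$, but not on $n$ or $f$.

We begin with a quantitative form of the convergence argument in [7]. Put $a_k=L\|s_k\|/\epsilon$.

**Lemma 3.2.** *Under Assumption 3.1, $\mathrm{NI}=O(\epsilon^{-2})$, $\sum_{k<\mathrm{NI}}a_k^2=O(\epsilon^{-2})$, and*

$$\mathrm{NF}=O\Big(\mathrm{NI}+\sum_{k<\mathrm{NI}}\ln t_k\Big)=O(\epsilon^{-4}). \tag{3.1}$$

*Proof.* By smoothness and Lemma 2.1, (2.4) holds whenever $\alpha t_k^2\le(1-\delta_1)/(L+\delta_2)$. Hence

$$\alpha_k\ge\frac m{t_k^2},\qquad m=\min\Big\{1,\frac{\rho(1-\delta_1)}{L+\delta_2}\Big\}. \tag{3.2}$$

This gives the first estimate in (3.1). Summing (2.4) yields

$$\sum_{k<\mathrm{NI}}\big(\delta_1m\epsilon^2t_k^{-2}+\delta_2\|s_k\|^2\big)\le\Delta,$$

so $\sum_{k<\mathrm{NI}}(t_k^{-2}+a_k^2)\le C\epsilon^{-2}$ for a constant $C$. By (2.2), $t_{k+1}^2/t_k^2\le t_k^{-2}+a_k^2$. Using $\ln z\le z-1$, we obtain

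$$0\le2\ln t_k\le C\epsilon^{-2}-k\qquad(k<\mathrm{NI}).$$

Thus both NI and $\ln t_k$ are $O(\epsilon^{-2})$. □

When $L<4\delta_2$, an accepted step confines $y_k$ approximately to a cone around $-d_k$.

**Lemma 3.3.** *Let $f$ be $L$-smooth with $L<4\delta_2$. Put $\kappa_L=\sqrt{4\delta_2/L-1}$ and $u=d_k/\|d_k\|$. Then*

$$g_k^Tu=-\frac{\|g_k\|}{t_k},\qquad\kappa_L\|y_k\|+y_k^Tu\le\frac{2\|g_k\|}{t_k}. \tag{3.3}$$

*Proof.* The equality follows from Lemma 2.1. By (2.4) and (2.5),

$$-\delta_2\|s_k\|^2\ge f(x_{k+1})-f(x_k)\ge g_k^Ts_k+\frac{y_k^Ts_k}2-\frac L4\|s_k\|^2+\frac{\|y_k\|^2}{4L}.$$

Therefore

$$-g_k^Ts_k\ge\frac{y_k^Ts_k}2+\frac{L\kappa_L^2}4\|s_k\|^2+\frac{\|y_k\|^2}{4L}\ge\frac{y_k^Ts_k+\kappa_L\|s_k\|\|y_k\|}2 .$$

Dividing by $\|s_k\|/2$ gives (3.3). □

The next inequality determines the constant for (S).

**Lemma 3.4.** *Take $c=(\sqrt5-1)/2$ in (2.6), and let $q=2\sqrt5-1$. Let $g,u$ be orthonormal, and let $-y^Tu\ge\kappa\|y\|$. Put $X=\|g+y\|^2$ and $Y=\|y\|^2$. Then $X\ge\kappa^2$ and*

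$$\Phi:=\tfrac14(X+Y-1)^2(X-\kappa^2Y)\le X^q. \tag{3.4}$$

*Proof.* We have $\kappa^2=0.19098\ldots$, $\gamma^2=0.80901\ldots$, and $3<q<7/2$. Bessel's inequality gives $|g^Ty|\le\gamma\sqrt Y$, so $X\ge\kappa^2+(\sqrt Y-\gamma)^2$. Write $X=\kappa^2+v^2$ with $v\ge0$. Then $|\sqrt Y-\gamma|\le v$. Also $X\ge(y^Tu)^2\ge\kappa^2Y$.

We regard $\Phi$ as a function of $Y$ for fixed $X$. At $Y_\pm=(\gamma\pm v)^2$,

$$X+Y_\pm-1=2v(v\pm\gamma),\qquad X-\kappa^2Y_\pm=(\gamma v\mp\kappa^2)^2. \tag{3.5}$$

*Case 1: $X+Y<1$.* Here $v<\gamma$ and $Y\ge Y_-$. Lowering $Y$ to $Y_-$ increases both factors of $\Phi$. Hence $\Phi\le A^2B^2$, where $A=v(\gamma-v)$ and $B=\gamma v+\kappa^2=A+X$.

Since $\gamma^2\le40\kappa^2/9$, we have $\gamma v\le\frac53v^2+\frac23\kappa^2$, that is, $A\le\frac23X$. Thus $B\le\frac53X$. The Cauchy-Schwarz inequality also gives $B\le\sqrt X$. It follows that $\Phi\le\frac{20}{27}X^{7/2}\le X^q$.

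*Case 2: $X+Y\ge1$ and $X\le4/5$.* Apply the arithmetic-geometric mean inequality to $X-\kappa^2Y$ and two copies of $\kappa^2(X+Y-1)/2$. This gives

$$\frac{\Phi}{X^{7/2}}\le\frac{((1+\kappa^2)X-\kappa^2)^3}{27\kappa^4X^{7/2}}.$$

On $[\kappa^2,1]$, the logarithmic derivative of the right side is at least $(3(1+\kappa^2)-7/2)/X>0$. At $X=4/5$, the right side is less than $0.449/0.457$. Hence $\Phi\le X^{7/2}\le X^q$.

*Case 3: $X+Y\ge1$ and $X>4/5$.* Here $v>0.78$, and

$$\frac{\partial\Phi}{\partial Y}=\tfrac14(X+Y-1)\big[2(X-\kappa^2Y)-\kappa^2(X+Y-1)\big].$$

The bracket decreases in $Y$. At $Y_+$ it equals $2(cv^2-3\gamma\kappa^2v+\kappa^4)$, which is positive at $v=0.78$ and increasing for $v\ge0.78$. So $\Phi$ is at most its value at $Y_+$.

Put $z=v/\gamma$ and $\omega=\kappa^2/\gamma^2=\sqrt5-2$. By (3.5), it suffices to show that

$$H(z):=\ln\big[\gamma^4z(1+z)(z-\omega)\big]-\frac q2\ln\big[\gamma^2(z^2+\omega)\big]\le0\qquad(z>\omega).$$

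We have $H(1)=\ln(c(1+c))=0$ and $H'(1)=\frac32+\frac1{1-\omega}-\frac q{1+\omega}=0$. Furthermore,

$$(z^2+\omega)H'(z)=-(q-3)z-1+\omega+\frac\omega z+\frac{1+\omega}{1+z}+\frac{\omega(1+\omega)}{z-\omega}$$

is strictly decreasing. Hence $H$ attains its maximum at $z=1$. □

**Lemma 3.5.** *Let $f$ be $L$-smooth with $L<\Lambda(1)\delta_2$. Put $p=2\sqrt5-3$ for (S) and $p=1$ for (T). There exist $\vartheta\in(0,1)$ and $\bar t$, depending only on $L/\delta_2$, such that*

$$K_k\le\vartheta\left(\frac{\|g_{k+1}\|}{\|g_k\|}\right)^p\quad\text{whenever }t_k\ge\bar t\text{ and }g_{k+1}\ne0. \tag{3.6}$$

*Proof.* By increasing $L$ we may assume $L\ge2\delta_2$, so that $\kappa_L\le1$. We derive (3.6) from (3.3) alone. Drop the index $k$, scale so that $\|g\|=1$, and put $g_+=g+y$ and $X=\|g_+\|^2$. Only three vectors are involved, so we may work in $\mathbb R^3$.

For (S), we have $\kappa_L>\kappa$ and $p=q-2>1$, with $\kappa,q$ as in Lemma 3.4. If the claim fails, there is a sequence of configurations satisfying (3.3) with $t\to\infty$ and $\liminf KX^{-p/2}\ge1$. Since $K\le\|y\|\le1+\sqrt X$ and $p>1$, the vectors $y$ are bounded.

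Pass to a limit. Then $g\perp u$ and $-y^Tu\ge\kappa_L\|y\|$. Thus $X\ge\kappa^2$, and $K\ge X^{p/2}>0$ by continuity. In particular, $g_+^Ty=(X+\|y\|^2-1)/2\ne0$ and $y\neq0$. Therefore

$$X^q\le X^2K^2=(g_+^Ty)^2\big(X-(y^Tu)^2\big)<(g_+^Ty)^2\big(X-\kappa^2\|y\|^2\big),$$

which contradicts (3.4).

For (T), we have $\kappa_L^2>1/2$. Put $b=-y^Tu=-g_+^Tu-1/t$. By (3.3),

$$\kappa_L(1-\sqrt X)\le\kappa_L\|y\|\le b+2/t\le\sqrt X+1/t.$$

So $\sqrt X\ge1/3$ for $t\ge10$. Since $|b|\le\sqrt X+1/t$, it follows from (2.3) that

$$K^2\le\kappa_L^{-2}(b+2/t)^2-b^2\le\big(\kappa_L^{-2}-1+O(1/t)\big)X.$$

As $\kappa_L^{-2}-1<1$, this proves (3.6). □

We can now prove the main upper bound.

**Theorem 3.6.** *Under Assumption 3.1, if $L<\Lambda(1)\delta_2$, then $\mathrm{NF}=O(\epsilon^{-2})$.*

*Proof.* For $k<\mathrm{NI}$, let $G_k=\|g_k\|/\epsilon>1$ and $V_k=t_k/G_k^p$. Suppose $k+1<\mathrm{NI}$. By (2.2), $t_{k+1}\le1+K_kt_k$.

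If $t_k\ge\bar t$, then (3.6) gives $V_{k+1}\le1+\vartheta V_k$. If $t_k<\bar t$, then $K_k\le1+G_{k+1}/G_k\le2G_{k+1}$ gives $V_{k+1}\le1+2\bar t$. Since $V_0\le1$, we obtain

$$V_k\le V:=\max\{(1-\vartheta)^{-1},1+2\bar t\}\qquad(k<\mathrm{NI}).$$

Consequently $K_k\le a_k/G_k\le Va_kt_k^{-1/p}$, and $t_{k+1}\le(1+Va_k)t_k^{1-1/p}$. Hence

$$\ln t_{k+1}\le Va_k+(1-1/p)\ln t_k.$$

Summing, and using $t_0=1$ and Lemma 3.2, we get

$$\sum_{k<\mathrm{NI}}\ln t_k\le pV\sum_{k<\mathrm{NI}}a_k\le pV\Big(\mathrm{NI}\sum_{k<\mathrm{NI}}a_k^2\Big)^{1/2}=O(\epsilon^{-2}).$$

The result follows from (3.1). □

## 4. Lower Bound

The example lies in the plane and has two phases. In the first, unit steps near a critical point make $t_k$ large. In the second, the iterates zigzag with constant gradient norm, while $\|d_k\|$ grows like $R^k$. The cost of a line search then grows linearly in $k$.

For the first phase, we identify $\mathbb R^2$ with $\mathbb C$.

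**Lemma 4.1.** *Let $L\ge\max\{3,8\delta_2/3\}$, $w\in\mathbb C\setminus\{0\}$, and $\hat\tau\ge0$. Put $\hat g=-w/(1+\mathrm i\hat\tau)$. There are pairwise $L$-compatible jets $(x_k,g_k,\varphi_k)$, $0\le k\le k_0$, with the following properties, where $d_k$ is computed from $g_0,\dots,g_k$.*

*(i) For $k<k_0$, $x_{k+1}=x_k+d_k$ and $\varphi_{k+1}\le\varphi_k+\delta_1g_k^Td_k-\delta_2\|d_k\|^2$.*

*(ii) $g_{k_0}=\hat g$, $d_{k_0}=w$, and $\varphi_{k_0}=0$.*

*(iii) $0<|g_k|\le|\hat g|$, $|x_k|\le|\hat g|$, and $|\varphi_k|\le(L+2)|\hat g|^2$.*

*Proof.* Let $A=3L/4$, $b\in[0,3/5]$, and $\mu=A-\mathrm ib$. Starting from $x_0\ne0$, define $g_k=-\mu x_k$ and $x_{k+1}=x_k+d_k$. By Lemma 2.1, $d_k=-(1+\mathrm i\tau_k)g_k$ with $\tau_k$ real and $\tau_0=0$. Hence

$$g_{k+1}=Q_kg_k,\qquad x_{k+1}=Q_kx_k,\qquad Q_k=1+\mu(1+\mathrm i\tau_k).$$

We have $\beta_{k+1}=|Q_k|^2-\operatorname{Re}Q_k$ and $\tau_{k+1}=-\operatorname{Im}(d_{k+1}/g_{k+1})$. Substitution in (2.1) gives

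$$\tau_{k+1}=\begin{cases}\big(1-\operatorname{Re}Q_k^{-1}\big)\big(\tau_k+b(1+\tau_k^2)\big)&\text{for (S)},\\ b(1+\tau_k^2)&\text{for (T)}.\end{cases}$$

By induction, $\tau_k\ge0$ and $\operatorname{Re}Q_k=1+A+b\tau_k\ge13/4$. In particular, $1-\operatorname{Re}Q_k^{-1}\ge9/13$.

For $b=0$, all $\tau_k$ vanish. For $b=3/5$, we have $\tau_1>0$ and $\tau_{k+1}\ge\frac65\tau_k$, so $\tau_k\to\infty$. Each $\tau_k$ is continuous in $b$ and independent of $x_0$. We can therefore choose $k_0$ and $b$ with $\tau_{k_0}=\hat\tau$, and then $x_0$ with $g_{k_0}=\hat g$. Define the values by $\varphi_{k_0}=0$ and

$$\varphi_{k+1}-\varphi_k=\tfrac12(g_k+g_{k+1})^Td_k=g_k^Td_k-\tfrac A2\|d_k\|^2.$$

Since $A/2\ge\delta_2$, (i) and (ii) hold.

To check compatibility, fix $j<l$ and put $D_k=|x_k-x_j|$. For $k>j$, the number $z=x_j/x_k$ satisfies $|z|<1/3$. With $a=\operatorname{Re}z$,

$$|Q_k-z|^2-\tfrac{25}4|1-z|^2\ge\big(\tfrac{13}4-a\big)^2-\tfrac{25}4\big(\tfrac{10}9-2a\big)>3+6a>0.$$

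Thus $D_{k+1}\ge\frac52D_k$.

The trapezoidal rule is exact for linear fields. Hence

$$E=\varphi_l-\varphi_j-\tfrac12(g_j+g_l)^T(x_l-x_j)$$

is the circulation of the field $-Ax+\mathrm ibx$ around the closed polygon $x_j,\dots,x_l,x_j$. This equals $2b$ times the signed area. Triangulating from $x_j$, we obtain

$$|E|\le b\sum_{k=j+1}^{l-1}D_kD_{k+1}\le\frac35\cdot\frac{2/5}{1-4/25}\,D_l^2=\frac27D_l^2.$$

The right side of (2.5) is $(L^2-|\mu|^2)D_l^2\ge(\frac7{16}L^2-\frac9{25})D_l^2$. For $L\ge3$ this is at least $\frac87LD_l^2$, so (2.5) holds.

Finally, the first two bounds in (iii) follow from $|Q_k|>1$ and $|\mu|>1$. The third follows from (2.5) applied to the jets $k$ and $k_0$. □

For the second phase, let $c\in(0,1)$ be such that $R>1$ in (2.6). Define the orthonormal pairs

$$u_k=(\gamma,(-1)^k\kappa),\qquad e_k=(-\kappa,(-1)^k\gamma),$$

and, from a point $z_0$, the zigzag

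$$n_k=\Big\lfloor\frac{k\ln R}{\ln(1/\rho)}\Big\rfloor,\qquad\sigma_k=R^k\rho^{n_k}\in[1,1/\rho),\qquad z_{k+1}=z_k+\sigma_ku_k. \tag{4.1}$$

We next construct a function on which these steps give enough decrease and all longer trial steps do not.

**Lemma 4.2.** *Let $L>\Lambda(\rho)\delta_2$. There exist $c$ and $z_0$ as above, constants $M\in(0,L)$ and $\lambda>0$, a point $z_*$ with smaller first coordinate than $z_0$, and a function $F(\xi,\zeta)=\psi(\xi)+\chi(\zeta)$ with $\psi',\chi'$ bounded and $M$-Lipschitz, such that the following hold for $w=z_0-z_*$.*

*(a) $\nabla F(z_*)=0$, $u_0^Tw>0$, and $F(z_0)-F(z_*)<-\delta_2\|w\|^2$.*

*(b) $F(z_{k+1})-F(z_k)\le-(\delta_2+\lambda)\sigma_k^2$ for all $k$.*

*(c) $F(z_k+h\sigma_ku_k)-F(z_k)\ge-(\delta_2-\lambda)h^2\sigma_k^2$ for all $k$ and all $h\ge1/\rho$.*

*(d) For each $\eta>0$ there is $\nu>0$ with $\|\nabla F(z_k)-\nu e_k\|\le\eta$ for all $k$.*

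*Proof. Case 1: $\rho>1/2$.* Choose $c$ with $R=1/\rho$. Then $\sigma_k=1$, and we take $z_k=(k\gamma,-(-1)^k\kappa/2)$. Since $L>4\delta_2/(1+\kappa^2)$, there is $M<L$ such that $\bar\delta=M(1+\kappa^2)/4$ satisfies

$$\big(1-(1-\rho)^2\big)\bar\delta<\delta_2<\bar\delta. \tag{4.2}$$

Put $\nu=M\kappa/(2\gamma)$, $a=2\kappa^2/(3\gamma)$, and $z_*=(-a,0)$. Define

$$\psi'(\xi)=\begin{cases}-\frac34M\max\{\xi+a,0\},&\xi\le0,\\-\nu\kappa-M\operatorname{dist}(\xi,\gamma\mathbb Z),&\xi\ge0,\end{cases}\qquad\chi'(\zeta)=-M\operatorname{sgn}(\zeta)\min\{|\zeta|,\kappa/2\}.$$

The two formulas for $\psi'$ agree at $0$. We have $\nabla F(z_k)=\nu e_k$, which gives (d).

Next, $\nabla F(z_*)=0$, $w=(a,-\kappa/2)$, $u_0^Tw=\kappa^2/6$, and $F(z_0)-F(z_*)\le-\frac38M\|w\|^2$. Since $M>\Lambda(\rho)\delta_2\ge8\delta_2/3$, (a) holds.

As $\chi$ is even,

$$F(z_k)-F(z_{k+1})=\nu\kappa\gamma+M\gamma^2/4=\bar\delta.$$

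At every point,

$$\nabla F^Tu_k\ge-\gamma(\nu\kappa+M\gamma/2)-M\kappa^2/2=-2\bar\delta.$$

Hence, for $h\ge1/\rho$,

$$F(z_k)-F(z_k+hu_k)\le(2h-1)\bar\delta\le\big(1-(1-\rho)^2\big)\bar\delta h^2.$$

By (4.2), (b) and (c) hold for small $\lambda$.

*Case 2: $\rho\le1/2$.* Now $L>4\delta_2$. Choose $c<1$ so close to $1$ that $R>1$ and $L\gamma^2>4\delta_2$. Since $R<2$, we have $\omega:=2R/(R+2)<1$. Choose $M<L$ such that $\bar\delta=M\gamma^2/4$ satisfies

$$\big(\omega+(1-\omega)\rho^2\big)\bar\delta<\delta_2<\bar\delta. \tag{4.3}$$

Take $z_0=0$ and $z_*=(-1,0)$, and let $\xi_k$ be the first coordinate of $z_k$. Put $\chi=0$ and

$$\psi'(\xi)=-M\operatorname{dist}\big(\xi,\ (-\infty,-1]\cup\{\xi_0,\xi_1,\ldots\}\big).$$

Then $\nabla F$ vanishes at $z_*$ and at all $z_k$, so (d) holds with $\nu=\eta$. We also have $F(z_*)-F(z_0)=M/4>\delta_2$ and $F(z_k)-F(z_{k+1})=\bar\delta\sigma_k^2$. These give (a) and (b).

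Let $\xi\in[\xi_l,\xi_{l+1}]$ with $l>k$, and put $D=|\psi'(\xi)|/M$. Then $D\le\xi-\xi_l$. Since $\sigma_l\le R\sigma_{l-1}$, also $D\le\frac R2(\xi_l-\xi_{l-1})$. Thus $(1+2/R)D\le\xi-\xi_k$, that is, $D\le\omega(\xi-\xi_k)/2$. Integration gives, for $h\ge1/\rho$,

$$F(z_k)-F(z_k+h\sigma_ku_k)\le\bar\delta\sigma_k^2\big(1+\omega(h^2-1)\big)\le\big(\omega+(1-\omega)\rho^2\big)\bar\delta h^2\sigma_k^2.$$

By (4.3), (c) holds for small $\lambda$. □

The gap between $M$ and $L$ allows $F$ to be corrected locally.

**Lemma 4.3.** *Given $0<M<L$ and $r>0$, there is $\eta>0$ with the following property. Let $F$ be $M$-smooth, and take disjoint open balls of radius $r$. Within distance $r/2$ of each center, prescribe finitely many pairwise $L$-compatible jets $(x,g,\varphi)$ with $\|g-\nabla F(x)\|\le\eta$ and $|\varphi-F(x)|\le\eta$. Then some $L$-smooth $f$ interpolates all these jets, equals $F$ outside the balls, and satisfies $|f-F|\le Lr^2$.*

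*Proof.* Add the jets of $F$ at all points outside the balls. Two added jets are $L$-compatible, and so are two jets from the same ball. Any other pair is at a distance $D\ge r/2$.

For the exact jets of $F$ at such a pair of points, $M$-compatibility shows that the right side of (2.5) exceeds the left by at least $L(L-M)D^2$. The perturbation reduces this margin by at most

$$4\eta MD+4\eta^2+4L\eta(2+D).$$

For small $\eta=\eta(M,L,r)$, the margin stays nonnegative for all $D\ge r/2$. Proposition 2.3 now gives $f$. The function $f-F$ is $2L$-smooth and vanishes with its gradient on the boundary of each ball. Hence $|f-F|\le Lr^2$. □

We now join the two phases.

**Theorem 4.4.** *Let $n\ge2$, $\Delta>0$, $L\ge3$, and $L>\Lambda(\rho)\delta_2$. There is $C_1>0$, depending only on $L,\rho,\delta_1,\delta_2$, such that for every sufficiently small $\epsilon$, some pair $(f,x_0)$ satisfying Assumption 3.1 has*

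$$\mathrm{NF}\ge C_1\Delta^2\epsilon^{-4}.$$

*Proof.* It suffices to treat $n=2$. For larger $n$, add $L/2$ times the squared norm of the other coordinates and start them at zero.

Take the objects of Lemma 4.2. Fix $r$ so small that $Lr^2<\lambda/2$ and the balls of radius $r$ about $z_*,z_0,z_1,\ldots$ are disjoint. Take $\eta$ from Lemma 4.3. Take $\nu$ from Lemma 4.2(d) with tolerance $\eta/2$.

*The directions.* We prescribe the gradients of Lemma 4.1, for $w=z_0-z_*$ and a number $\hat\tau$ to be chosen, followed by $\nu e_0,\nu e_1,\ldots$. By Lemma 2.1, the direction belonging to $\nu e_k$ has the form

$$\bar d_k=\nu(-e_k+\bar\tau_ku_k).$$

We have $e_k^Te_{k+1}=-c$, $u_k^Tu_{k+1}=c$, and $e_k^Tu_{k+1}=e_{k+1}^Tu_k=-2\kappa\gamma$. Substitution in (2.1) gives

$$\bar\tau_{k+1}=R\bar\tau_k+b_0,\qquad b_0=\begin{cases}2\kappa\gamma(1+c)&\text{for (S)},\\2\kappa\gamma&\text{for (T)}.\end{cases}$$

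Thus $\bar\tau_k+b_1=R^k(\bar\tau_0+b_1)$, where $b_1=b_0/(R-1)$.

By (2.1) and Lemma 4.1(ii),

$$\bar\tau_0=\frac{u_0^TWw}{\nu|\hat g|^2},$$

where $W$ is formed from the consecutive gradients $\hat g$ and $\nu e_0$. This is a continuous function of $\hat\tau$. As $\hat\tau\to\infty$, we have $\hat g\to0$ and $u_0^TWw\to\nu^2u_0^Tw>0$, so $\bar\tau_0\to+\infty$. For each large integer $J$, we can therefore choose $\hat\tau$ with $\nu(\bar\tau_0+b_1)=\rho^{-J}$, and then $\hat g\to0$ as $J\to\infty$. With $\bar\alpha_k=\rho^{J+n_k}$, it follows from (4.1) that

$$\bar s_k:=\bar\alpha_k\bar d_k=\sigma_ku_k-\nu\rho^{J+n_k}(e_k+b_1u_k). \tag{4.4}$$

*The points and the function.* Translate the points of Lemma 4.1 by $z_*$, keeping the names $x_k$, and add $F(z_*)$ to their values. Put $\bar x_0=x_{k_0}+w$ and $\bar x_{k+1}=\bar x_k+\bar s_k$. At $\bar x_k$, prescribe the jet $(\bar x_k,\nu e_k,F(\bar x_k))$.

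Below, $o(1)$ denotes a quantity that tends to zero as $J\to\infty$, uniformly in all other variables. Since $\sum_k\rho^{n_k}<\infty$, (4.4) and Lemma 4.1(iii) give

$$\bar s_k=\sigma_ku_k+o(1),\qquad\bar x_k=z_k+o(1). \tag{4.5}$$

The jets of the first phase are within $o(1)$ of $(z_*,0,F(z_*))$. Hence, for large $J$, all prescribed jets meet the conditions of Lemma 4.3.

Let $N\ge1$. Choose a square centered at the origin, with side $O(N)$, that contains the balls about $z_*,z_0,\dots,z_N$. Outside the corresponding interval, continue $\psi$ and $\chi$ as $C^1$ functions with second derivative $M$. The resulting function $F_N$ is $M$-smooth and coercive. It equals $F$ on the square, and $F_N\ge F$ everywhere. Since $\psi'$ and $\chi'$ are bounded, $\inf F_N\ge-O(N)$.

Apply Lemma 4.3 to $F_N$ and these $N+2$ balls. We obtain a coercive $L$-smooth function $f_N\ge F-Lr^2$ that interpolates the jets in them.

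*The line searches.* The first $k_0$ unit steps are accepted by Lemma 4.1(i). The unit step from $x_{k_0}$ to $\bar x_0$ is accepted if

$$F(\bar x_0)-F(z_*)\le-\delta_1|\hat g|^2-\delta_2\|w\|^2,$$

and this holds for large $J$ by Lemma 4.2(a).

Let $k<N$. The function $F$ is Lipschitz and $1\le\sigma_k<1/\rho$. So (4.5) and Lemma 4.2(b) give

$$f_N(\bar x_{k+1})-f_N(\bar x_k)+\delta_1\bar\alpha_k\nu^2+\delta_2\|\bar s_k\|^2\le-\lambda+o(1)<0.$$

Thus $\bar\alpha_k$ satisfies (2.4). Every earlier trial point has the form $\bar x_k+h\bar s_k$ with $h\ge1/\rho$. By Lemma 4.2(c),

$$f_N(\bar x_k+h\bar s_k)-f_N(\bar x_k)+\delta_2h^2\|\bar s_k\|^2\ge(\lambda-o(1))h^2-Lr^2>0.$$

So all these trials are rejected.

Fix one sufficiently large $J$, which does not depend on $N$. Unless it stops, the algorithm applied to $f_N$ visits $x_0,\dots,x_{k_0},\bar x_0,\dots,\bar x_N$. In doing so it uses at least

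$$\sum_{k<N}(n_k+1)\ge\frac{\ln R}{\ln(1/\rho)}\cdot\frac{N(N-1)}2 \tag{4.6}$$

evaluations. The gradient norms at these points are at least some $g_{\min}>0$, and $f_N(x_0)-\inf f_N\le C_2N$. Neither $g_{\min}$ nor $C_2$ depends on $N$.

*Scaling.* Put $\ell=2\epsilon/g_{\min}$, $N=\lfloor\Delta/(C_2\ell^2)\rfloor$, and $f(x)=\ell^2f_N(x/\ell)$, and start from $\ell x_0$. Assumption 3.1 holds. Iterates, gradients, and directions are multiplied by $\ell$, and the outcome of each test (2.4) is unchanged. All the prescribed gradients now have norm at least $2\epsilon$, so the algorithm does not stop at any of these points. The theorem follows from (4.6). □

## 5. Comparison of the Two Directions

Fix $n\ge2$, $L$, $\Delta$, and the line search parameters. Let $\mathrm{NI}^*(\epsilon)$ and $\mathrm{NF}^*(\epsilon)$ be the suprema of NI and NF over all pairs $(f,x_0)$ satisfying Assumption 3.1.

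**Theorem 5.1.** *For both directions, $\mathrm{NI}^*(\epsilon)=\Theta(\epsilon^{-2})$, and*

$$\mathrm{NF}^*(\epsilon)=\begin{cases}\Theta(\epsilon^{-2})&\text{if }L<\Lambda(1)\delta_2,\\\Theta(\epsilon^{-4})&\text{if }L>\Lambda(\rho)\delta_2\text{ and }L\ge3.\end{cases}$$

*In particular, let $\delta_2\ge3/\Lambda(1)$. Then the supremum of those $L$ for which $\mathrm{NF}^*(\epsilon)=O(\epsilon^{-2})$ for every $\rho\in(0,1)$ is $16\delta_2/(7-\sqrt5)$ for (S) and $8\delta_2/3$ for (T).*

*Proof.* Let $f(x)=L\|x\|^2/2$ for $\|x\|\le2\epsilon/L$, and $f(x)=2\epsilon\|x\|-2\epsilon^2/L$ otherwise. Take $\|x_0\|=\Delta/(2\epsilon)$, so that Assumption 3.1 holds. While the iterates stay on the linear part of the ray through $x_0$, we have $\|g_k\|=2\epsilon$, $d_k=-g_k$, and $\|s_k\|\le2\epsilon$. Hence

$$\mathrm{NF}\ge\mathrm{NI}\ge\frac{\Delta}{4\epsilon^2}-\frac1L.$$

The remaining bounds are Lemma 3.2 and Theorems 3.6 and 4.4. The last statement follows from $\Lambda(\rho)\to\Lambda(1)$ as $\rho\to1$. □

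The experiments in [7] use $\rho=0.75$, $\delta_1=0.1$, and $\delta_2=1$. For these values, $\Lambda(\rho)=3.5687\ldots$ for (S) and $\Lambda(\rho)=3$ for (T). Theorem 5.1 then gives Table 1.

**Table 1:** Worst-case orders for the line search parameters of [7].

| Range of $L$ | $\mathrm{NI}^*$, both | $\mathrm{NF}^*$, spectral (S) | $\mathrm{NF}^*$, three-term (T) |
|---|---|---|---|
| $L<8/3$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| $3<L\le3.358$ | $\epsilon^{-2}$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ |
| $L\ge3.569$ | $\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |

*Remark 5.2.* The order $\epsilon^{-4}$ depends on starting each search from $\alpha=1$. Suppose instead that the first trial is $\|g_k\|^2/\|d_k\|^2$, a scaling of the kind used by Grippo and Lucidi [6]. Then (3.2) still holds, and each search uses at most $1+\ln(1/m)/\ln(1/\rho)$ trials. The proof of Lemma 3.2 then gives $O(\epsilon^{-2})$ evaluations for every $L$.

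## 6. Conclusion

The convergence argument for the spectral PRP method yields a bound of $O(\epsilon^{-4})$ function evaluations on $L$-smooth functions. It has been shown that this order cannot be improved, even in the plane, when $L\ge3$ and $L>\Lambda(\rho)\delta_2$. The order falls to $\epsilon^{-2}$ when $L<16\delta_2/(7-\sqrt5)$, and this constant is the best one valid for all $\rho$. The corresponding constant for the three-term direction is $8/3$.

The worst-case functions depend on $\epsilon$. For a fixed $\rho$, the range $\Lambda(1)\le L/\delta_2\le\Lambda(\rho)$ is not settled here, and neither is the case $\Lambda(1)\delta_2\le L<3$.
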